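# The Price of Consensus in Multi-Agent Reward Collection with Position-Based Policies

Claude

*Autonomous unpublished manuscript*

**Abstract—** Distributed actor-critic methods drive a group of agents to one common policy. We determine how much reward this agreement can cost. We study $N$ agents of unlimited capacity that move independently on a grid with obstacles, use stationary policies depending only on position, and collect rewards that accumulate and decay at fixed targets. For objectives of instantaneous coverage, the loss is known to be a factor of at most $e/(e-1)$. We show that with accumulating rewards the worst-case factor is exactly $N$, and exactly $N/K$ if $K$ policies are allowed. There are planar mazes in which $N$ agents with the best common policy collect essentially no more than one agent. If all policies are reversible, the best bound independent of $N$ is again $e/(e-1)$. Constant bounds also hold for Boltzmann policies with unrestricted potentials, for spaces made of aligned $2\times2$ blocks, and for common policies with one step of memory.

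**Index Terms—** Markov decision processes, consensus, multi-agent coordination, reward collection, nonreversible Markov chains.

## I. INTRODUCTION

We consider a group of mobile agents that collect rewards from target points and are required to use the same stationary policy. The requirement comes from the *Distributed Actor-Critic (D-AC)* algorithm of Pennesi and Paschalidis [1], which combines the method of [2] with a consensus iteration on the policy parameters. In their experiments, wider communication lowered the reward collected, and splitting the agents into four teams restored it. They also point out that the mission space may contain obstacles. This suggests a question that is independent of any learning rule. How much worse can the *best* common policy be than the best individual policies, and how many teams are needed to close the gap? We call the ratio of the two optimal rewards the *price of consensus*.

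One expects a small price, since a single stationary policy can reproduce the average state-action frequencies of any collection of policies. The closest earlier result confirms this for monitoring objectives determined by the agents' stationary distributions. Ben-Ameur, Chahed and Nematollahi [3, Thm. 4.5] show that a common policy then retains a fraction $1-(1-1/N)^N$ of the optimum, and that this is tight; it is a bound of correlation-gap type [4]. Large losses from sharing a policy are known for rewards designed to require different actions from different agents [5], and [6] relates the loss to the curvature of the team reward. The joint design of Markov chains for several patrolling robots is listed as an ongoing problem in the survey [7].

Rewards that build up between visits, as in [1] and [8], depend on the spacing of the visits as well as their frequency. Our main contribution is to show that this changes the answer completely. For fixed targets, unlimited capacity, decaying rewards and position-based policies (Assumption A below), we prove the following.

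1. On grids with obstacles the worst-case price is exactly $N$, and with $K$ teams it is exactly $N/K$. The loss applies to every learning rule whose position-based policies asymptotically agree within teams and change slowly.
2. Among reversible policies the price is at most $e/(e-1)$, and no smaller constant works for all $N$. Among Boltzmann policies, the form used in [1], it is below $5.52$ when the potentials are unrestricted.
3. The price is at most $12$ if the space is a union of aligned $2\times2$ blocks, or if the common policy may use the previous position.

The first result exploits the difference in speed between nonreversible and diffusive motion [9]. Its proof uses a cut estimate in the style of Nash-Williams [10], built on the nonreversible current of Gaudillière and Landim [11].

Section II defines the model. Section III constructs the maze, Section IV proves the constant bounds, and Section V concludes.

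**Notational Conventions:** We write $x\simeq y$ if the points $x,y\in\mathbb Z^2$ are equal or nearest neighbors. For a trajectory $\{X_t\}$ and a set or point $C$, $\tau_C=\inf\{t\ge0:X_t\in C\}$.

## II. PRELIMINARIES

The mission space is a finite connected set $\mathscr S\subset\mathbb Z^2$; the remaining points are obstacles. An agent at $x$ may move to any $y\in\mathscr S$ with $y\simeq x$.

**Assumption A**

(a) The targets form a fixed set $\mathscr V\subset\mathscr S$. At each time, target $v$ receives a nonnegative deposit. Its deposits are i.i.d., independent of the agents' motion, and have finite mean $w_v$.

(b) After the deposit, the whole stock at $v$ is collected if at least one agent is at $v$. Otherwise it is multiplied by $q\in(0,1)$.

(c) The agents move independently. Each follows a randomized stationary policy depending only on its position, started from a stationary distribution.

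This is the problem of [1, Sec. IV] with fixed targets, unlimited capacity, position-based policies and an added decay. Without decay, every irreducible policy would collect everything. We write $T=1/(1-q)$ for the lifetime of a deposit.

A policy with transition matrix $P$ and stationary distribution $\pi$ is identified with its *flow* $f(x,y)=\pi(x)P(x,y)$. The flows are the probability measures on pairs $x\simeq y$ with equal marginals. Set
$$h_f(C)=\mathbf E_f[q^{\tau_C}].$$
A deposit is collected at the next visit by any agent. Hence the long-term average expected reward under flows $f_1,\dots,f_N$ is
$$J(f_1,\dots,f_N)=\sum_{v\in\mathscr V}w_v\,\mathbf E\big[q^{\min_j\tau^j_v}\big],\tag{1}$$
where $\tau_v^j$ is the hitting time of agent $j$.

The probability of a path $x_0,\dots,x_t$ is continuous in $f$ wherever all $\pi(x_i)>0$, and it is always at most $\min_i\pi(x_i)$. So $h_f$ and $J$ are continuous in the flows. Flows that are positive on all pairs $x\simeq y$ are dense, so restricting to them, as in [1], changes no supremum.

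Let $J_K$ be the supremum of (1) over tuples with at most $K$ distinct flows. The price of consensus is $J_N/J_1$. The price *within a class* of policies is obtained by restricting both suprema to that class.

## III. A MAZE IN WHICH CONSENSUS COSTS A FACTOR $N$

The maze is built from long dead-end streets with three lanes. A fast policy must keep outbound and returning traffic apart, because an agent that meets both streams forgets its direction. It can therefore serve the connections on one side of the middle lane, but rarely on both. Nesting $d$ such choices leaves any one policy a fraction $2^{-d}$ of the targets.

### A. The mission space

Fix $N\ge2$ and $\epsilon\in(0,1)$, and set
$$d=\lceil\log_2N\rceil,\qquad \eta=\frac{\epsilon2^{-d}}3,\qquad\delta=\frac\eta N,\qquad\lambda=\frac{2^{d+3}}{\epsilon\eta}.$$
Let $M$ be the least odd integer with $M\ge900\,d\lambda^2/(\delta^3\eta)$. Put
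$$D_l=(4M)^l,\qquad T=2D_{d+1}/\epsilon,\qquad q=1-1/T.$$

A *ladder of level $l$* with origin $o$ has *junctions* $o+(sD_l,rD_l)$, where $s=0,\dots,M$ and $r=-1,0,1$. The three junctions with a given $s$ form *column* $s$. Consecutive columns are joined by three horizontal lattice segments, called *rails*. In each column $s\ge1$, consecutive junctions are joined by vertical segments, the upper and lower *rungs*.

Start with a ladder of level $d$ at the origin, and add the vertical segment through its column 0. At the midpoint of each rung of each ladder of level $l\ge2$, place the origin of a ladder of level $l-1$. Column 0 of this child lies on the parent's rung. Let $\mathscr S$ be the union of all these segments.

A child and its descendants extend at most $2MD_{l-1}=D_l/2$ to the right of the rung, and at most $D_{l-1}\le D_l/8$ above and below its midpoint. So there are no unintended adjacencies. The space fits in a square of side $D_{d+1}=(N/\epsilon)^{O(\log N)}$.

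The targets are the midpoints of the rungs of level 1, and every deposit equals 1. A target is specified by choosing a column and a side, upper or lower, at each level. Thus $|\mathscr V|=(2M)^d$.

### B. Patrol cycles

For each word $\omega\in\{\text{upper},\text{lower}\}^d$ we define recursively, in each ladder, a simple path between the top and bottom junctions of column 0.

Suppose the level is $l$ and $\omega_l$ is "upper." Start at the top junction and zigzag to the right, descending the upper rungs of odd columns and ascending those of even columns. Since $M$ is odd, this ends at the middle junction of column $M$. Descend the last lower rung and return along the bottom rails. If $l\ge2$, replace the central part of each upper rung by the path of its child, in the appropriate direction. If $\omega_l$ is "lower," interchange top and bottom at this level.

Closing the path of level $d$ through column 0 gives a simple cycle. It contains the $M^d$ targets whose sides are $\omega$. The length $\ell_l$ of the path of level $l$ satisfies $\ell_l\le(3M+1)D_l+M\ell_{l-1}$, with $\ell_0=0$. By induction, $\ell_l+2D_l\le8MD_l$. The cycle therefore has length at most $2D_{d+1}=\epsilon T$.

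### C. The price of consensus

**Theorem III.1 (Worst-Case Price)** *Under Assumption A, for $1\le K\le N$:*

*(a) on every instance, $J_K\ge(K/N)J_N$;*

*(b) on the instance of Section III-A,*
$$(1-\epsilon)KM^d\le J_K\le(1+\epsilon)KM^d,$$
*and $K$ agents suffice for the lower bound.*

*Consequently, the supremum of $J_N/J_K$ over all instances is $N/K$.*

*Proof:* For (a), a uniformly random set of $K$ agents contains a minimizer of $\tau_v^j$ with probability at least $K/N$. Some $K$ agents therefore earn at least a fraction $K/N$ of (1) by themselves. Let the others adopt one of their policies.

For the lower bound in (b), send $K$ agents around the cycles of $K$ distinct words. These are stationary policies because the cycles are simple. Each of $KM^d$ distinct targets is reached within $\epsilon T$ steps, and $q^{\epsilon T}\ge1-\epsilon$.

For the upper bound, note that $q^{\min_j\tau_v^j}\le\min\{1,\sum_jq^{\tau_v^j}\}$. It thus suffices to prove, for every flow $f$, that
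$$B(f):=\sum_{v\in\mathscr V}\min\{1,Nh_f(v)\}\le(1+\epsilon)M^d.\tag{2}$$
By continuity we may assume that $f$ is positive. We drop the subscript on $h$.

We will use the following observation twice. Suppose that every trajectory from outside a set $U$ to a set $C$ must first begin one of several passages. Suppose that their *rates*, meaning their probabilities of starting at a given time, sum to $c$. Then $q^{\tau_C}$ is at most $\mathbf 1\{X_0\in U\}+\sum_tq^t\mathbf 1\{\text{a passage starts at }t\}$, so
$$h(C)\le\pi(U)+Tc.\tag{3}$$

Fix a ladder, and let $D=D_l$ be its spacing. We use the following terms.

- The *core* of a rung consists of its points at distance at least $D/4$ from both ends, together with all its descendants. The rung is *active* if $h(\text{core})\ge\delta$.
- The *cell* of column $s\ge1$ consists of the column, its two rungs with their descendants, and the interiors of the three rails on its left.
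- A column is *double* if both its rungs are active. It is *light* if $\pi(\text{cell})\le\lambda D/T$.

A core is joined to the rest of the maze by two corridors of length $L=D/4$. By conservation of flow, the net upward flow has the same value $I_e$ on every edge of the two corridors of a rung $e$.

*Step 1: An active rung $e$ of a light column has $|I_e|\ge\delta/(4T)$.*

Number the points of one corridor $0,\dots,L$, starting from the junction. Let $a_x=f(x-1,x)$, so that $f(x,x-1)=a_x-I$ with $I=\pm I_e$. Let $u(x)$ be the probability of reaching $L$ before $0$ from $x$, and let $\Delta_x=u(x)-u(x-1)$. The rate of passages through the corridor from $0$ to $L$ is $c=a_1\Delta_1$.

Harmonicity of $u$ gives $a_{x+1}\Delta_{x+1}=(a_x-I)\Delta_x$. Hence
$$a_x\Delta_x=c-Iu(x-1)\ge c-|I|.$$
If $c>|I|$, the Cauchy–Schwarz inequality gives
$$1=\sum_{x=1}^L\Delta_x\ge(c-|I|)\frac{L^2}{\sum_xa_x}.$$
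Since $\sum_xa_x\le\pi(\text{cell})$, in all cases $c\le|I_e|+\pi(\text{cell})/L^2$.

Apply (3) with $U$ the cell and $C$ the core. Using $T\ge4MD$ and $D\ge4M$,
$$\delta\le\frac{\lambda D}T+2T|I_e|+\frac{32\lambda}D\le2T|I_e|+\frac{9\lambda}M.$$
The claim follows because $M\ge18\lambda/\delta$.

*Step 2: Light double columns obstruct travel along the ladder.*

Let $a<b$ be columns, and suppose that $n\ge1$ of the columns in $(a,b]$ are light and double. Let $c$ be the rate of passages that leave column $a$ and reach column $b$ before returning to column $a$. We claim that the opposite passages also have rate $c$, and that
$$Tc\le\frac{36\lambda^2}{\delta n}.\tag{4}$$

Observe the chain only at the junctions of this ladder. Let $F(x,y)$ be $\pi(x)$ times the probability that the next junction visited from $x$ is $y$. The restriction of $\pi$ is invariant for the observed chain, so $F$ has equal marginals. For $x\ne y$, $F(x,y)$ vanishes unless $x,y$ are the ends of a rail or rung, or both lie in column 0.

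We need two estimates on $F$. First, let $x,y$ be the ends of a rung $e$. Over any time interval, the net number of complete passages along $e$ differs by a bounded amount from the net number of traversals of its first edge. The ergodic theorem gives
$$|F(x,y)-F(y,x)|=|I_e|.\tag{5}$$
Second, let $F_s$ be the total $F$-flow from column $s-1$ to column $s$, which equals the flow back. Each such passage spends at least $D-1$ steps inside a rail. Thus $2F_s(D-1)\le\pi(\text{cell})$, and for a light column
$$F_s\le\lambda/T.\tag{6}$$

Now let $u(x)$ be the probability of reaching column $b$ before column $a$. Equality of the marginals gives
$$\sum_yF(x,y)\big(u(y)-u(x)\big)=\sum_y\big[F(x,y)u(y)-F(y,x)u(x)\big].\tag{7}$$
The left side vanishes outside columns $a$ and $b$, and its sum over column $a$ is $c$. The summand on the right is antisymmetric, so the sum over column $b$ is $-c$. This says that the two passage rates agree. Multiplying the left side by $-u(x)$ and summing gives the energy identity (cf. [11])
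$$c=\tfrac12\sum_{x,y}F(x,y)\big(u(x)-u(y)\big)^2.\tag{8}$$

Let $s\in(a,b]$ be light and double. Let $E_s$ be the contribution to (8) of its two rungs and the three rails on its left. Write $x_r,y_r$ for the left and right ends of these rails. Summing (7) over the columns before $s$ yields
$$c=\sum_r\big[F(x_r,y_r)-F(y_r,x_r)\big]u(y_r)+\sum_rF(y_r,x_r)\big(u(y_r)-u(x_r)\big).$$
The first sum is at most $F_s$ times the oscillation of $u$ on column $s$. By Step 1 and (5), the squared increments of $u$ along the two rungs add up to at most $8TE_s/\delta$. The oscillation is therefore at most $4\sqrt{TE_s/\delta}$. The second sum is at most $\sqrt{2F_sE_s}$ by Cauchy–Schwarz. Using (6), $\lambda\ge1$ and $\delta\le1$, we obtain
$$c\le6\lambda\sqrt{E_s/(\delta T)}.$$
Square this inequality and sum over the $n$ columns. Since $\sum_sE_s\le c$ by (8), we obtain (4).

*Step 3: Each ladder has at most $900\lambda^2/\delta^3$ light double columns.*

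Let $n=\lceil144\lambda^2/\delta^2\rceil$. Divide the light double columns, from left to right, into groups of $2n+1$ and a remainder. In a full group let $a$, $m$, $b$ be the first, middle and last columns. Let $U$ be the union of the cells of the columns in $(a,b]$.

To reach a core of column $m$ from outside $U$, the chain must pass from column $a$ to column $m$, or from column $b$ to column $m$. By (4), each of these passages has rate at most $\delta/(4T)$. Since the core is active, (3) gives $\pi(U)\ge\delta/2$.

The sets $U$ of different groups are disjoint, so there are at most $2/\delta$ full groups. The number of light double columns is at most $(2n+1)(2/\delta+1)\le900\lambda^2/\delta^3$.

*Step 4: Counting targets.*

Choose a uniformly random target by selecting a column and a side at each level, from level $d$ downward.

There are $M(2M)^{d-l}$ cells of level $l$, and they are disjoint. At most $T/(\lambda D_l)$ of them belong to columns that are not light. The probability that some selected column is not light is therefore at most
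$$\sum_{l=1}^d\frac{T}{\lambda D_lM(2M)^{d-l}}=\sum_{l=1}^d\frac{8\cdot2^{d-l}}{\epsilon\lambda}\le\eta.$$
By Step 3, the probability that some selected column is light and double is at most $900d\lambda^2/(\delta^3M)\le\eta$.

In a column that is not double, the selected rung is active with probability at most $1/2$. So the probability that no selected column is double and all selected rungs are active is at most $2^{-d}$.

If $h(v)\ge\delta$, all $d$ rungs selected for $v$ are active, because their cores contain $v$. Such targets thus form a fraction at most $2^{-d}+2\eta$ of $\mathscr V$. Every other target contributes at most $N\delta=\eta$ to $B(f)$. We conclude that
$$B(f)\le(2M)^d(2^{-d}+3\eta)=(1+\epsilon)M^d,$$
which is (2). ∎

The estimates in (b) remain valid if, as in [1], capacity is finite and is replenished at the origin, provided it is at least $T|\mathscr V|$ and policies remain position-based. Finite capacity can only postpone collection, so the upper bound holds. Each patrol cycle passes through the origin and no stock exceeds $T$, so the lower bound holds.

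### D. Consequence for learning algorithms

A learning rule uses time-varying policies and arbitrary initial positions. Neither removes the loss.

**Corollary III.2 (Slowly Varying Policies)** *On the instance of Section III-A, let agent $j$ move at time $k$ according to a transition matrix $P^j_k$ on $\mathscr S$, chosen on the basis of the entire history. Suppose the agents form $K$ fixed teams, and $P^i_{k+1}-P^j_k\to0$ in probability whenever $i,j$ belong to the same team, including $i=j$. Then the limit superior of the average expected reward is at most $(1+\epsilon)KM^d$.*

*Proof:* Let $\tau_v^j(k)$ be the waiting time from $k$ until agent $j$ visits $v$. The deposit made at $v$ at time $k$ yields at most $\min\{1,\sum_jq^{\tau_v^j(k)}\}$. This bound is subadditive over teams, so consider one team, with members $1,\dots,n$.

For a transition matrix $P$ and any initial distribution $\nu$, define $B(P,\nu)$ as in (2). Fix $L$, condition on the history at time $k$, and set $P=P^1_k$. The conditional law of each member's next $2L$ moves differs from that of the chain $P$ by $o(1)$ in expected total variation, as $k\to\infty$. Let
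$$\nu=\frac1{nL}\sum_{j\le n}\sum_{t<L}P^t(X^j_k,\cdot),\qquad\text{so that}\qquad\|\nu P-\nu\|_1\le2/L.$$
Truncate waiting times at $L$ and apply Jensen's inequality. The expected yield per step of the deposits made during $[k,k+L)$ is then at most
$$\mathbf E[B(P,\nu)]+N|\mathscr V|q^L+o(1).$$
The function $B(P,\nu)$ is continuous. By compactness, its maximum over pairs with $\|\nu P-\nu\|_1\le2/L$ converges, as $L\to\infty$, to its maximum over stationary pairs. Now use (2). ∎

The hypothesis holds when $P$ is a Lipschitz function of a parameter and both the parameter increments and the disagreements vanish. This is the regime of the convergence analysis in [1].

## IV. WHEN CONSENSUS COSTS A CONSTANT FACTOR

### A. Reversible and Boltzmann policies

A policy is *reversible* if its flow is symmetric. The *Boltzmann policy* with potential $\xi:\mathscr S\to\mathbb R$ is
$$P(x,y)=\frac{e^{\xi(y)}}{\sum_{z\simeq x}e^{\xi(z)}},\qquad y\simeq x.$$
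This is the form of [1, Eq. (22)] with capacity and signals frozen. Its flow is proportional to $e^{\xi(x)+\xi(y)}$, so it is reversible.

The next proof starts from the classical concavity of effective conductance (cf. [12]), which compares discounted hitting times of single agents. The reward (1) is nonlinear in the hitting distributions, so a further argument is needed. It uses the comparison at all discount factors at once.

**Theorem IV.1 (Merging Reversible Policies)** *Under Assumption A, let $f,f_1,\dots,f_N$ be reversible flows with $\kappa f\ge\frac1N\sum_jf_j$ entrywise. Then, for all mean deposits and all $q$,*
$$J(f,\dots,f)\ge(1-e^{-1/\kappa})\,J(f_1,\dots,f_N).$$

*Proof:* Fix a target $v$ and $p\in(0,1)$. For $g:\mathscr S\to\mathbb R$ define
$$Q_f(g)=\langle g,(I-pP)g\rangle_\pi=\sum_{x,y}f(x,y)\Big[(1-p)g(x)^2+\frac p2\big(g(x)-g(y)\big)^2\Big].$$
The function $u(x)=\mathbf E_x[p^{\tau_v}]$ satisfies $u(v)=1$, and $(I-pP)u=0$ away from $v$. Hence $\langle g,(I-pP)u\rangle_\pi$ has the same value for all $g$ with $g(v)=1$. Taking $g\equiv1$ shows that this value is $(1-p)\mathbf E_f[p^{\tau_v}]$. By reversibility, $Q_f(g)=Q_f(u)+Q_f(g-u)$ for such $g$. Therefore
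$$(1-p)\,\mathbf E_f[p^{\tau_v}]=\min_{g(v)=1}Q_f(g).\tag{9}$$

Set
$$H(t)=\kappa N\,\mathbf P_f(\tau_v\le t),\qquad G(t)=\mathbf P\big(\min_j\tau_v^j\le t\big),$$
where $G$ refers to the flows $f_1,\dots,f_N$. Since $\kappa NQ_f\ge\sum_jQ_{f_j}$, formula (9) gives $\kappa N\mathbf E_f[p^{\tau_v}]\ge\sum_j\mathbf E_{f_j}[p^{\tau_v}]$. Using $\mathbf E[p^\tau]=(1-p)\sum_tp^t\mathbf P(\tau\le t)$ and a union bound,
$$\sum_{t\ge0}p^t\big(H(t)-G(t)\big)\ge0\qquad\text{for every }p\in(0,1).\tag{10}$$

Let $\varphi(y)=1-e^{-y/\kappa}$. The probability that one of $N$ agents with flow $f$ reaches $v$ by time $t$ is at least $\varphi(H(t))$. It remains to show that
$$\sum_tq^t\big[\varphi(H(t))-\varphi(1)G(t)\big]\ge0.\tag{11}$$

By stationarity,
$$\mathbf P_f(\tau_v=t+1)\le\mathbf P_f(X_1,\dots,X_t\ne v,\ X_{t+1}=v)=\mathbf P_f(\tau_v=t).$$
So the linear interpolation of $H$, with $H(-1)=0$, is concave and nondecreasing. It follows that there is $a\ge0$ such that $H(t)$ lies between $1$ and $a(t+1)$ for every $t$. Indeed, take $a=0$ if $H\le1$ throughout. Otherwise take $a=1/(t_0+1)$, where $H(t_0)=1$.

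Define
$$\rho(y)=\int_0^1\varphi'(1-z+zy)\,dz,\qquad m(t)=\rho\big(a(t+1)\big).$$
Then $\varphi(y)=\varphi(1)+(y-1)\rho(y)$, the function $\rho$ is decreasing, and $\rho(0)=\varphi(1)$. At each $t$ we have the identity
$$\varphi(H)-\varphi(1)G=m\,(H-G)+(H-1)\big(\rho(H)-m\big)+\big(\varphi(1)-m\big)(1-G).$$
The second term on the right is nonnegative by the choice of $a$. The third is nonnegative because $m\le\rho(0)$ and $G\le1$. Finally,
$$q^tm(t)=\frac1\kappa\int_0^1e^{-(1-z+za)/\kappa}\big(qe^{-za/\kappa}\big)^t\,dz$$
is a positive mixture of geometric sequences. By (10), $\sum_tq^tm(t)(H(t)-G(t))\ge0$. This proves (11), and summing over the targets completes the proof. ∎

**Corollary IV.2** *Under Assumption A, on every mission space:*

*(a) the price of consensus within the reversible policies is at most $e/(e-1)$;*

*(b) the price within the Boltzmann policies with unrestricted potentials is at most $(1-e^{-1/5})^{-1}<5.52$.*

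*In neither class does a constant below $e/(e-1)$ hold for all $N$ and all instances.*

*Proof:* For (a), take $f=\frac1N\sum_jf_j$ and $\kappa=1$.

For (b), add a constant to each $\xi_j$ so that $f_j(x,y)=e^{\xi_j(x)+\xi_j(y)}$ for $x\simeq y$. Set
$$\xi=\frac12\ln\Big(\frac1N\sum_je^{2\xi_j}\Big).\tag{12}$$
By Cauchy–Schwarz, $e^{\xi(x)+\xi(y)}\ge\frac1N\sum_jf_j(x,y)$. Each point has at most five admissible moves, one of which is to stay. Hence
$$\sum_{x\simeq y}e^{\xi(x)+\xi(y)}\le5\sum_xe^{2\xi(x)}=\frac5N\sum_j\sum_xf_j(x,x)\le5.$$
So Theorem IV.1 applies with $\kappa=5$.

The lower bound is the usual coverage example (cf. [3], [4]). Take a path of $N$ points, each a target with unit deposits. Agents resting at distinct points earn $N$, and their flows are limits of Boltzmann flows. A common policy earns at most
$$\sum_v\big[1-(1-\pi(v))^N+q\big]\le N\big[1-(1-1/N)^N+q\big].$$
Let $q\to0$ and $N\to\infty$. ∎

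The rule (12) requires no knowledge of the rewards or of $q$. It may, however, leave a prescribed linear family of potentials such as [1, Eq. (23)].

Arithmetic averaging of potentials, which is what linear consensus on the parameters performs, has no such guarantee. Take a path of five points with unit deposits at both ends, and let $\xi_1=\beta(3,0,2,0,0)$ and $\xi_2=\beta(0,0,2,0,3)$. As $\beta\to\infty$, the two agents rest at the two targets and their reward tends to 2. Under $(\xi_1+\xi_2)/2$, both rest at the center and their reward tends to 0.

### B. Wide corridors and one step of memory

The maze relies on corridors in which an agent cannot tell its direction from its position. Removing that feature gives a constant price without reversibility. A *block* is a set $\{2i,2i+1\}\times\{2j,2j+1\}$. We use the spanning-tree coverage construction of Gabriely and Rimon [13].

**Theorem IV.3 (Two Lanes or One Step of Memory)** *Let $J_N$ be the optimum under Assumption A.*

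*(a) If $\mathscr S$ is a union of blocks, then $J_1\ge J_N/12$.*

*(b) On every $\mathscr S$, some common stationary policy depending on the current and previous positions earns at least $J_N/12$.*

*Proof:* Let $L=\lfloor T\rfloor$, so that $T/2\le L\le T$. Let $W$ be the largest total mean deposit of a set of targets covered by $N$ walks of $L$ positions each. Splitting time into intervals of length $L$ in (1) gives
$$J_N\le\frac W{1-q^L}\le\frac{WT}{(1-e^{-1})L}.\tag{13}$$
Fix $N$ walks that attain $W$.

For (a), group the blocks they meet into connected components. A component containing $n$ walks has at most $nL$ blocks. Start with the 4-cycle of each block, and choose a spanning tree of the blocks. For each tree edge, replace the two facing edges of its blocks by the two edges joining them. The result is a simple cycle through the whole component, of length at most $4nL$. The cycles of different components are disjoint, so following them is one position-based policy.

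For (b), take the connected components of the union of the walks. In each, follow the closed tour that uses every edge of a spanning tree once in each direction; at an isolated point, rest. The next position is determined by the last two, and the tour again has length at most $4nL$.

In both cases, give a tour containing $n$ walks total stationary mass $n/N$, spread uniformly along it. One agent reaches a given covered target by time $t$ with probability at least $y_t/N$, where $y_t=\min\{1,(t+1)/(4L)\}$. The $N$ agents do so with probability at least $1-e^{-y_t}\ge(1-e^{-1})y_t$. Their reward is thus at least
$$(1-e^{-1})W(1-q)\sum_tq^ty_t=(1-e^{-1})\,W\,\frac{T(1-q^{4L})}{4L}.$$
Since $q^{4L}\le e^{-2}$, comparison with (13) gives a fraction at least $(1-e^{-1})^2(1-e^{-2})/4>1/12$ of $J_N$. ∎

## V. CONCLUSIONS

We determined the worst-case cost of a common position-based policy for agents collecting decaying rewards at fixed targets. With obstacles, agreement can forfeit the contribution of all agents but one, and a constant fraction of the optimum can require a number of teams proportional to $N$. Within the reversible or the unrestricted Boltzmann class, the loss is bounded by a constant and an explicit merging rule achieves the bound. Spaces made of blocks, or one step of memory, also give a constant.

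We have not treated moving targets or policies that react to the current stocks or the remaining capacity. The best constant for Boltzmann policies lies between $e/(e-1)$ and $5.52$. Our mazes have size quasi-polynomial in $N$, and we do not know whether polynomial size suffices.

## REFERENCES

[1] P. Pennesi and I. Ch. Paschalidis, "A distributed actor-critic algorithm and applications to mobile sensor network coordination problems," *IEEE Trans. Autom. Control*, vol. 55, no. 2, 2010.

[2] V. R. Konda and J. N. Tsitsiklis, "On actor-critic algorithms," *SIAM J. Control Optim.*, vol. 42, no. 4, 2003.

[3] W. Ben-Ameur, T. Chahed, and S. Nematollahi, "Stochastic multi-robot monitoring on graphs under Markovian mobility," arXiv:2608.20618, 2026.

[4] S. Agrawal, Y. Ding, A. Saberi, and Y. Ye, "Correlation robust stochastic optimization," in *Proc. ACM-SIAM SODA*, 2010.

[5] J. G. Kuba *et al.*, "Trust region policy optimisation in multi-agent reinforcement learning," in *Proc. ICLR*, 2022.

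[6] M. Amir, M. Bettini, and A. Prorok, "When is diversity rewarded in cooperative multi-agent learning?" arXiv:2506.09434, 2025.

[7] X. Duan and F. Bullo, "Markov chain-based stochastic strategies for robotic surveillance," arXiv:2008.09050, 2020.

[8] R. Kleinberg and N. Immorlica, "Recharging bandits," in *Proc. IEEE FOCS*, 2018.

[9] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, no. 3, 2000.

[10] C. St. J. A. Nash-Williams, "Random walk and electric currents in networks," *Proc. Cambridge Philos. Soc.*, vol. 55, 1959.

[11] A. Gaudillière and C. Landim, "A Dirichlet principle for non reversible Markov chains and some recurrence theorems," *Probab. Theory Related Fields*, vol. 158, 2014.

[12] C. E. Shannon and D. W. Hagelbarger, "Concavity of resistance functions," *J. Appl. Phys.*, vol. 27, 1956.

[13] Y. Gabriely and E. Rimon, "Spanning-tree based coverage of continuous areas by a mobile robot," *Ann. Math. Artif. Intell.*, vol. 31, 2001.
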